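\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Identified Set for Quantile Treatment Effects in Regression Kink Designs with Arbitrary Assignment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary treatment, a jump in the treatment probability identifies quantile effects for compliers (Frandsen, Fr\"olich and Melly, 2012), and a kink identifies them for marginal compliers (Chen, Chiang and Sasaki, 2020). Each result is a sufficient condition for one parameter. We find the closure of the identified set for the potential outcome distributions at all levels of resistance to treatment, for every measurable assignment rule and any number of running variables. It is governed by a multiplicity: the least degree of a monic polynomial equation with smooth coefficients that the propensity score solves locally. Multiplicity $m$ identifies exactly $m-1$ Taylor coefficients of these distributions in the resistance. An ordinary kink has $m=2$, and two crossing kinks have $m=4$. For marginal compliers, we give a necessary and sufficient condition and a Wald formula in every H\"older class from $C^1$ upward. We also provide a consistent estimator.
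\end{abstract}

\section{Introduction}

Several papers establish identification in regression kink designs. With a continuous treatment, Card, Lee, Pei and Weber (2015) cover average effects and Chiang and Sasaki (2019) cover quantile effects. Wang and Zhang (2025) and Schindl and Wasserman (2026) extend these results to smooth functionals, in sharp and fuzzy designs respectively. With a binary treatment, Dong (2018) covers average effects, and Chen, Chiang and Sasaki (2020, henceforth CCS) cover quantile effects. All of them start from a kink and derive a formula. They do not say which assignment rules deliver identification, or how much a given rule identifies. We answer both questions in the model of CCS.

Our first theorem concerns the distributions of the potential outcomes at the cutoff, viewed as functions of the rank $u$ of resistance to treatment. We attach a multiplicity $m(u)$ to each rank, which depends only on the propensity score and the law of the running variable. The data determine the integral in $u$ of these distributions, together with its derivatives, up to order $m(u)-1$ at each $u$. Up to closure, they determine nothing else. It follows that the parameter of CCS is all that an ordinary kink adds. Other designs identify more. Where kinks in two running variables cross, the slope and the curvature in $u$ are identified too.

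Our second theorem returns to the parameter of CCS. For a continuous assignment rule, this parameter is identified if and only if the propensity score is less smooth than the latent structure is assumed to be. In that case it is a limit of Wald ratios, of which the formula of CCS is a special case. Otherwise the data restrict only the supports of the two distributions.

These results build on several earlier ideas. Heckman and Vytlacil (2005) and Carneiro and Lee (2009) recover marginal effects and distributions from a continuous instrument. Brinch, Mogstad and Wiswall (2017) and Mogstad, Santos and Torgovitsky (2018) study what a discrete instrument reveals about them. Our model has no excluded instrument, but a design turns out to act like an instrument whose support points may coincide. Escanciano, Jacho-Ch\'avez and Lewbel (2016) and Pan, Wang, Zhang and Zhou (2024) replace exclusion by linear index restrictions, whereas we use only smoothness. Dong (2018) reads the kink ratio through l'H\^opital's rule, and ratios of jumps in higher derivatives appear in Noack and Rothe (2024). We claim no novelty for those ratios.

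The principle that a rough regressor can be separated from a smooth confounder is known in spatial statistics (Paciorek, 2010). Huang (2026) proves a version for an additive confounder by local inversion, which is the closest precedent we know for the dichotomy in our second theorem. Which derivatives of a function are determined by its values on a closed set is a classical question in analysis (Glaeser, 1958; Bierstone, Milman and Paw\l ucki, 2003). We use two theorems from that field, due to Whitney (1948) and Malgrange (1966). To our knowledge, the description of the identified set by multiplicities is new.

Section \ref{sec:id} contains the identification results, Section \ref{sec:est} describes an estimator, and Section \ref{sec:sum} concludes. Appendix \ref{app:est} proves consistency. Appendix \ref{app:proofs} states the two cited theorems and gives the remaining proofs.

\section{Identification: the Main Results}\label{sec:id}

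As in CCS, we observe $(Y,D,X)$ generated by
\begin{equation}\label{eq:model}
Y=g(D,X,U),\qquad D=\one\{h(X)\ge V\},
\end{equation}
where the unobservables $(U,V)$ may depend on $X$. The potential outcomes $Y^d=g(d,X,U)$ take values in an open interval $\mathscr Y\subset\R$. We allow $X\in\R^q$, and the location of interest is $x=0$. The rule $h$ is any Borel function.

Throughout, $F_{V|X}(\cdot|x)$ is continuous. The rank $R=F_{V|X}(V|X)$ is then uniform given $X$, and $D=\one\{R\le p(X)\}$ almost surely, where $p(x)=F_{V|X}(h(x)|x)$ is the propensity score. For $d\in\{0,1\}$, write
\begin{gather*}
F^d(y|u,x)=P(Y^d\le y\mid R=u,X=x),\qquad G^d_y(u,x)=\int_{1-d}^uF^d(y|w,x)\,dw,\\
\mu^d_y(x)=\E[\one\{Y\le y\}(D+d-1)\mid X=x].
\end{gather*}
The quantile treatment effect at rank $u$ is
\[
\tau(\theta|u)=\inf\{y:F^1(y|u,0)\ge\theta\}-\inf\{y:F^0(y|u,0)\ge\theta\},\qquad\theta\in(0,1).
\]
CCS study $u=p(0)$, the rank of the marginal compliers.

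A \emph{structure} consists of the law of $X$ and the functions $p,F^0,F^1$. Every such collection arises from \eqref{eq:model}, with $V=R$, $h=p$ and $U=(Y^0,Y^1)$. Two structures are \emph{equivalent} if they give the same law of $(Y,D,X)$. This holds exactly when they share the law of $X$ and, almost surely, the functions $p$ and
\begin{equation}\label{eq:key}
\mu^d_y(x)=G^d_y(p(x),x).
\end{equation}
Let $\Gamma$ be the support of $(p(X),X)$. By \eqref{eq:key} and $G^d_y(1-d,x)=0$, a continuous $G^d_y$ is known on the closed set
\[
\Gamma_d=\Gamma\cup(\{1-d\}\times\R^q).
\]

Fix $r\in\{1,\infty\}$, with the convention $\infty\pm1=\infty$. A function on $[0,1]\times B$ is called $C^r$ if it is the restriction of a $C^r$ function on $\R\times B$, and likewise on $[0,1]$.

\begin{assumption}[Smooth Structure]\label{a:smooth}
There is an open ball $B$ centered at $0$ such that, for all $y$ and $d$, $F^d(y|\cdot,\cdot)$ is continuous and $G^d_y$ is $C^r$ on $[0,1]\times B$.
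\end{assumption}

\begin{assumption}[Positive Densities]\label{a:pos}
In the true structure, each $F^d$ has a density $f^d(y|u,x)$ that is continuous and positive on $\mathscr Y\times[0,1]\times B$.
\end{assumption}

Assumption \ref{a:smooth} defines the model, and $r=1$ is the order of smoothness used by CCS. Assumption \ref{a:pos} serves only to prove sharpness, and competing structures need not satisfy it. Neither assumption restricts $h$ or the law of $X$.

\begin{definition}[Multiplicity]\label{d:m}
For $u\in\R$, let $m_d(u)$ be the least integer $k$, $0\le k\le r$, for which some monic polynomial
\[
\pi(w,x)=w^k+a_{k-1}(x)w^{k-1}+\dots+a_0(x)
\]
with $C^r$ coefficients vanishes at all points of $\Gamma_d$ near $(u,0)$. Set $m_d(u)=r+1$ if there is no such $k$. For $0<u<1$ we have $m_0(u)=m_1(u)$, and we write $m(u)$.
\end{definition}

Thus $m(u)=0$ when $(u,0)\notin\Gamma$, and $m(u)\le1$ when $\Gamma$ lies near $(u,0)$ in the graph of a $C^r$ function of $x$.

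A \emph{profile} is a pair $\Phi=(\Phi^0,\Phi^1)$ such that $\Phi^d(\cdot|u)$ is a distribution function on $\mathscr Y$ for each $u$, and $\Phi^d(y|\cdot)\in C^{r-1}[0,1]$ for each $y$. Profiles carry the product, over $(d,y)$, of the topologies of $C^{r-1}[0,1]$. The profile of a structure is $\Phi^d(y|u)=F^d(y|u,0)$. The \emph{identified set} consists of the profiles of all structures that satisfy Assumption \ref{a:smooth} and are equivalent to the true one.

\begin{theorem}[Identified Set]\label{t:main}
Let Assumption \ref{a:smooth} hold. Let $\mathcal M$ be the set of profiles $\Phi$ such that
\begin{equation}\label{eq:match}
\frac{\partial^j}{\partial u^j}\int_{1-d}^u\Phi^d(y|w)\,dw=\partial_u^jG^d_y(u,0)
\end{equation}
for all $d$, $y$, $u\in[0,1]$ and $0\le j<m_d(u)$.

(i) The identified set is contained in $\mathcal M$. In particular, the right side of \eqref{eq:match} is point identified.

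(ii) If Assumption \ref{a:pos} also holds, the closure of the identified set equals $\mathcal M$.
\end{theorem}

Sharp bounds on any continuous functional of the profile are therefore its infimum and supremum over $\mathcal M$. We also obtain exact conditions for point identification, proved in Appendix \ref{app:cor}.

\begin{corollary}\label{c:point}
Let Assumptions \ref{a:smooth} and \ref{a:pos} hold.

(i) For $0<u<1$ and an integer $0\le j<r$, the function $\partial_u^jF^d(\cdot|u,0)$ is point identified if and only if $m(u)\ge j+2$. The function $\tau(\cdot|u)$ is point identified if and only if $m(u)\ge2$.

(ii) Let $r=\infty$, and let $p$ be bounded away from $0$ and $1$ near $x=0$. Add to the model the restriction that each $F^d(y|\cdot,0)$ is a polynomial of degree at most $K$. Then the distributions $F_{Y^d|X}(\cdot|0)$ of the whole population at the cutoff, and their quantile treatment effect function, are point identified if and only if $\sum_{0<u<1}m(u)\ge K+1$.
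\end{corollary}

\noindent\textbf{Proof of Theorem \ref{t:main}:}
Fix $d$. Say that $\varphi$ \emph{vanishes to order $m$} at $u$ if $\varphi^{(j)}(u)=0$ for $0\le j<m$. Let $\mathcal I_d$ be the set of $\Delta\in C^r(\R^{1+q})$ that are zero on $\Gamma_d$.

\medskip\noindent\textbf{Step 1.} \emph{If $\Delta$ is $C^r$ near $(u,0)$ and is zero on $\Gamma_d$ there, then $\Delta(\cdot,0)$ vanishes to order $m_d(u)$ at $u$.}

Let $k\le r$ be the least integer with $\partial_u^k\Delta(u,0)\ne0$. If there is none, the claim holds. Otherwise we must show $m_d(u)\le k$. If $k=0$, then $\Gamma_d$ misses a neighborhood of $(u,0)$, and $\pi=1$ qualifies in Definition \ref{d:m}. If $k=1$, the implicit function theorem shows that the zero set of $\Delta$ is locally $\{w=a(x)\}$ with $a\in C^r$, and $\pi=w-a(x)$ qualifies. If $k\ge2$, then $r=\infty$, and Malgrange's theorem (Lemma \ref{l:malgrange}) gives a monic polynomial of degree $k$ with the same local zero set as $\Delta$. This proves the claim.

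For two equivalent structures, \eqref{eq:key} and continuity show that $\tilde G^d_y-G^d_y$ is zero on $\Gamma_d$ for $x$ near $0$. Part (i) follows.

\medskip\noindent\textbf{Step 2.} \emph{If $\varphi\in C^r[0,1]$ vanishes to order $m_d(u)$ at every $u\in[0,1]$, then $\varphi$ is a limit in $C^r[0,1]$ of functions $\Delta(\cdot,0)$ with $\Delta\in\mathcal I_d$.}

The set $\mathcal J=\{\Delta(\cdot,0):\Delta\in\mathcal I_d\}$ is an ideal of $C^r(\R)$. Extend $\varphi$ to $\R$, and note that $m_d=0$ outside $[0,1]$. By Whitney's theorem (Lemma \ref{l:whitney}), it suffices to find, for each $u$, an element of $\mathcal J$ whose derivatives at $u$ of order at most $r$ equal those of $\varphi$.

If $m_d(u)=r+1$, the zero function works. Otherwise let $k=m_d(u)$ and take $\pi$ from Definition \ref{d:m}. By Step 1, the monic polynomial $\pi(\cdot,0)$ vanishes to order $k$ at $u$, so it equals $(w-u)^k$. Multiplying $\pi$ by a smooth cutoff supported near $(u,0)$ gives
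\begin{equation}\label{eq:gen}
\Delta_u\in\mathcal I_d\quad\text{with}\quad\Delta_u(w,0)=(w-u)^{m_d(u)}\ \text{ for $w$ near $u$.}
\end{equation}
If $r=k=1$, the function $\varphi'(u)\Delta_u(\cdot,0)$ works. In the other cases $\varphi(w)/(w-u)^k$ extends to a $C^r$ function. Hence $\chi\varphi\in\mathcal J$ for every smooth $\chi$ supported close to $u$, and we take $\chi=1$ near $u$. This proves the claim.

We record a by-product. If $r=\infty$ and $m_d$ is finite everywhere, a finite partition of unity shows that $\varphi$ itself agrees on $[0,1]$ with an element of $\mathcal J$.

\medskip\noindent\textbf{Step 3.} \emph{The identified set is dense in $\mathcal M$.}

Take $\Phi\in\mathcal M$, points $y_1<\dots<y_K$ in $\mathscr Y$, and $\eta\in(0,1)$. The two values of $d$ can be treated separately, so we drop the superscript. The task is to perturb $f$ toward $\Phi$ while keeping it nonnegative.

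Choose nondegenerate compact intervals $E_-,E_+\subset\mathscr Y$, strictly to the left of $y_1$ and to the right of $y_K$. Take a grid $t_0<\dots<t_L$ in $\mathscr Y$ that includes every $y_k$ and has $E_\pm\subset(t_0,t_L]$. Put
\[
A_0=(-\infty,t_0],\qquad A_l=(t_{l-1},t_l]\ \ (1\le l\le L),\qquad A_{L+1}=(t_L,\infty).
\]
Let $P_l(u)$ and $P_l^*(u)$ be the masses of $A_l$ under $F(\cdot|u,0)$ and $\Phi(\cdot|u)$. Let $e_l$ be the uniform density on $A_l$ for $1\le l\le L$, and let $e_0$ and $e_{L+1}$ be the uniform densities on $E_-$ and $E_+$.

By Dini's theorem, $P_0$ and $P_{L+1}$ tend to zero uniformly in $u$ as $t_0$ and $t_L$ approach the ends of $\mathscr Y$. Since $f$ is bounded away from zero on $E_\pm\times[0,1]\times\{0\}$, we can fix $t_0,t_L$ so that $P_0(u)e_0+P_{L+1}(u)e_{L+1}\le(\eta/4)f(\cdot|u,0)$ for all $u$. By uniform continuity and positivity, we can then refine the grid so that $P_l(u)e_l\le(1+\eta/4)f(\cdot|u,0)$ for $1\le l\le L$. These cells are disjoint, so
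\begin{equation}\label{eq:slack}
(1-\eta)\sum_{l=0}^{L+1}P_l(u)e_l(y)\le(1-\eta/2)f(y|u,0)\qquad\text{for all }y,u.
\end{equation}

By \eqref{eq:match}, Step 2 applies to $\varphi_l(u)=\int_{1-d}^u\{\Phi(t_l|w)-F(t_l|w,0)\}\,dw$ for $0\le l\le L$. Choose $\Delta_l\in\mathcal I_d$ with $\Delta_l(\cdot,0)$ close to $\varphi_l$ in $C^r[0,1]$, set $\Delta_{-1}=\Delta_{L+1}=0$, and define
\[
\tilde f(y|u,x)=f(y|u,x)+(1-\eta)\sum_{l=0}^{L+1}\partial_u(\Delta_l-\Delta_{l-1})(u,x)\,e_l(y).
\]
The coefficients telescope, so $\tilde f$ integrates to one in $y$. Outside $[t_0,t_L]$ we have $\tilde f=f$. At $x=0$, the coefficient $\partial_u(\Delta_l-\Delta_{l-1})$ is uniformly close to $P_l^*-P_l\ge-P_l$. For close enough approximations, \eqref{eq:slack} therefore gives $\tilde f\ge\eta f/4$ on $[t_0,t_L]\times[0,1]\times\{0\}$. By uniform continuity of $f$ and of the coefficients, $\tilde f\ge0$ for all $x$ in a smaller ball $B'$ around $0$.

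Use $\tilde f$ for $x\in B'$ and keep the true structure elsewhere. On $[0,1]\times B'$, each $\tilde G_y-G_y$ is a linear combination of the $\Delta_l$, because $\Delta_l(1-d,x)=0$. The new structure thus satisfies Assumption \ref{a:smooth}, and by \eqref{eq:key} it is equivalent to the true one. If $y_k=t_l$, the position of $E_\pm$ gives
\[
\tilde F(y_k|\cdot,0)=F(y_k|\cdot,0)+(1-\eta)\,\partial_u\Delta_l(\cdot,0).
\]
This can be made arbitrarily close in $C^{r-1}[0,1]$ to $\eta F(y_k|\cdot,0)+(1-\eta)\Phi(y_k|\cdot)$. Since $\eta$ and the $y_k$ were arbitrary, the identified set is dense in $\mathcal M$. As $\mathcal M$ is closed, part (ii) follows. \qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{t:main}:}
An excluded instrument reveals $G^d_y(\cdot,0)$ at each value of the propensity score that it generates. Theorem \ref{t:main} says that every design does the same, except that $m(u)$ of these values have merged at $u$, so that derivatives take the place of differences. The next result, proved in Appendix \ref{app:prop}, computes $m$ in leading cases.

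\begin{proposition}\label{p:ex}
Let $r=\infty$ and $0<u<1$.

(i) Let $O_1,\dots,O_N$ be disjoint open subsets of $\R^q$ contained in the support of $X$, each with $0$ in its closure, whose union contains $X$ almost surely when $X$ is near $0$. Suppose $p=p_l$ on $O_l$, where the $p_l\in C^\infty(\R^q)$ have distinct Taylor series at $0$. Then $m(u)=\#\{l:p_l(0)=u\}$. If Assumption \ref{a:smooth} holds and $p_1(0)=\dots=p_{j+2}(0)=u$, then
\begin{equation}\label{eq:dd}
\partial_u^jF^d(y|u,0)=(j+1)!\,\lim_{t\to0}\sum_{l=1}^{j+2}\frac{\mu_l(te)}{\prod_{i\le j+2,\ i\ne l}\{p_l(te)-p_i(te)\}}.
\end{equation}
Here $\mu_l$ is any $C^\infty$ function equal to $\mu^d_y$ on $O_l$ near $0$, and $e$ is any direction along which the Taylor series of the $p_l$ remain distinct.

(ii) Let $q=1$, let $0$ be interior to the support of $X$, and let $p(x)=u+c\max(x,0)^\alpha$ near $0$, with $c\ne0$ and $\alpha>0$. Then $m(u)=b+1$ if $\alpha=a/b$ in lowest terms, and $m(u)=\infty$ if $\alpha$ is irrational.
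\end{proposition}

Consider designs with smooth pieces and with $p$ bounded away from $0$ and $1$. A jump has two ranks of multiplicity one. This gives the complier distributions of Frandsen, Fr\"olich and Melly (2012), but identifies $\tau(\cdot|u)$ at no rank. A kink of any finite order has one rank of multiplicity two. It identifies the parameter of CCS but not the slope $\partial_uF^d$.

Now let two kinks cross, as in $h(x)=\max(x_1,0)+\max(x_2,0)$, with a smooth $F_{V|X}$ that has a positive density. There are four pieces, so $m(p(0))=4$. The level, slope and curvature of $F^d$ in $u$ are all identified, and a cubic specification identifies the quantile effects for everyone at the cutoff. Corollary \ref{c:point} (ii) is thus the counterpart, without an exclusion restriction, of the count of instrument values in Brinch, Mogstad and Wiswall (2017). $\triangle$

\bigskip
For marginal compliers we can treat every H\"older class from $C^1$ upward, under purely local conditions. From here to the end of this section, $\mathcal C$ is either $C^{s,\gamma}$, with an integer $s\ge1$ and $0\le\gamma\le1$, or $C^\infty$, in which case $s=\infty$. Here $C^{s,0}=C^s$, and for $\gamma>0$ the derivatives of order $s$ are locally $\gamma$-H\"older.

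\begin{assumption}[Local Design]\label{a:local}
(i) The point $0$ is interior to the support of $X$. (ii) $p$ is continuous near $0$, and $0<p(0)<1$. (iii) On some neighborhood of $(p(0),0)$, for all $y$ and $d$, $F^d(y|\cdot,\cdot)$ is continuous and $G^d_y$ is of class $\mathcal C$.
\end{assumption}

Under this assumption, $p$ and the version \eqref{eq:key} of $\mu^d_y$ are continuous near $0$, so the data determine them at every point there. The same is true of the law $P^d_x$ of $Y$ given $D=d$ and $X=x$, whose distribution function is $P^d_x(y)=\mu^d_y(x)/(p(x)+d-1)$.

\begin{definition}[Break]
Let $k$ be an integer with $0\le k\le s$. If $k\ge1$, suppose that $p$ is $C^{k-1,1}$ near $x$, and call a point regular if all derivatives of $p$ of order $k-1$ are differentiable there. If $k=0$, all points are regular. We call $x$ a \emph{break of order $k$} if there are a partial derivative $\partial^k$ of order $k$ and regular points $a_n\ne b_n$, both tending to $x$, such that $\delta_n=\partial^kp(a_n)-\partial^kp(b_n)$ satisfies
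\[
\begin{cases}
|\delta_n|/|a_n-b_n|\to\infty&\text{if }k<s,\\
|\delta_n|/|a_n-b_n|^\gamma\to\infty&\text{if }k=s\text{ and }\gamma>0,\\
\inf_n|\delta_n|>0&\text{if }k=s\text{ and }\gamma=0.
\end{cases}
\]
\end{definition}

\begin{theorem}[Marginal Compliers]\label{t:wald}
Consider the model defined by Assumption \ref{a:local}.

(i) Suppose that $p$ is of class $\mathcal C$ on no neighborhood of $0$. Then every neighborhood of $0$ contains a break, and at each break $x$ close to $0$,
\begin{equation}\label{eq:wald}
F^d(y|p(x),x)=\lim_{n\to\infty}\frac{\partial^k\mu^d_y(a_n)-\partial^k\mu^d_y(b_n)}{\partial^kp(a_n)-\partial^kp(b_n)}\qquad\text{for all }y,d.
\end{equation}
Consequently $F^0(\cdot|p(0),0)$, $F^1(\cdot|p(0),0)$ and $\tau(\cdot|p(0))$ are point identified, by taking $x=0$ if $0$ is a break and by letting $x\to0$ along breaks otherwise.

(ii) Suppose that $p$ is of class $\mathcal C$ near $0$. Then the weak closure of the identified set for $(F^0(\cdot|p(0),0),F^1(\cdot|p(0),0))$ consists of all pairs of laws carried by the supports of $P^0_0$ and $P^1_0$, respectively.
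\end{theorem}

In case (ii), identification fails unless both $P^d_0$ are point masses. If both supports are $\R$, the values of $\tau(\theta|p(0))$ compatible with the data are dense in $\R$.

\bigskip\noindent\textbf{Proof of Theorem \ref{t:wald}:}
\textbf{Part (i).} Suppose that an open ball around $0$ contains no break. The absence of breaks of order $0$ means that $p$ is locally Lipschitz there. Assume inductively that $p$ is $C^{k-1,1}$ on the ball, where $1\le k\le s$. By Rademacher's theorem, almost every point is regular. Since there is no break of order $k$, each $\partial^kp$ restricted to the regular points is locally Lipschitz if $k<s$, and locally $\gamma$-H\"older if $k=s$ and $\gamma>0$. If $k=s$ and $\gamma=0$, it has a limit at every point of the ball, by the Cauchy criterion.

In each case $\partial^kp$ extends to a continuous function with the same regularity. A locally Lipschitz function whose gradient agrees almost everywhere with a continuous function is $C^1$. Hence $p$ is $C^{k,1}$ if $k<s$, and $C^{s,\gamma}$ if $k=s$. By induction $p$ is of class $\mathcal C$ on the ball, a contradiction.

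Now let $x$ be a break of order $k$ close to $0$. Write $G=G^d_y$, $\mu=\mu^d_y$ and $A(z)=\partial_uG(p(z),z)=F^d(y|p(z),z)$. If $k=0$, the mean value theorem gives
\[
\mu(a_n)-\mu(b_n)=\partial_uG(u_n,a_n)\,\delta_n+O(|a_n-b_n|)
\]
with $u_n\to p(x)$, and \eqref{eq:wald} follows. If $k\ge1$, the chain rule applied to \eqref{eq:key} gives
\[
\partial^k\mu(z)=A(z)\,\partial^kp(z)+T(z)
\]
at regular points. Here $T$ is a polynomial in the derivatives of $p$ of order at most $k-1$ and the derivatives of $G$ of order at most $k$, the latter evaluated at $(p(z),z)$.

Since $p$ is $C^{k-1,1}$ near $x$, the function $\partial^kp$ is bounded there. For the same reason, $A$ and $T$ are Lipschitz if $k<s$, $\gamma$-H\"older if $k=s$ and $\gamma>0$, and continuous if $k=s$ and $\gamma=0$. In all three cases their increments between $b_n$ and $a_n$ are $o(|\delta_n|)$. Therefore
\begin{align*}
\partial^k\mu(a_n)-\partial^k\mu(b_n)&=A(a_n)\delta_n+\{A(a_n)-A(b_n)\}\partial^kp(b_n)+T(a_n)-T(b_n)\\
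&=\{A(x)+o(1)\}\,\delta_n,
\end{align*}
which is \eqref{eq:wald}. Breaks depend only on $p$, and $A$ is continuous at $0$. This proves part (i).

\medskip\noindent\textbf{Part (ii).} In any equivalent structure, $P^d_0$ is the average of $F^d(\cdot|u,0)$ over an interval of ranks with endpoint $p(0)$. If $(y,y']$ is null for $P^d_0$, it is null for almost every such $u$, and by continuity for $u=p(0)$. So $F^d(\cdot|p(0),0)$ is carried by the support of $P^d_0$.

Conversely, take finitely many half-open intervals $A_l$ with $P^d_0(A_l)>0$, and weights $\lambda_l\ge0$ summing to one. Put $Q^d_x=\sum_l\lambda_lP^d_x(\cdot\mid A_l)$. Short intervals approximate any point mass in the support of $P^d_0$, so the laws $Q^d_0$ are weakly dense among the laws on that support. It remains to attain $Q^d_0$.

On a small ball $B'$ around $0$, there are $\epsilon>0$ and $M\ge1$ with $\epsilon<p<1-\epsilon$ and $P^d_x(A_l)\ge1/M$. Then $Q^d_x\le MP^d_x$ as measures, and $P^d_x(y)$ and $Q^d_x(y)$ are of class $\mathcal C$ in $x$. Choose an even $C^\infty$ function $\phi$ supported in $(-\epsilon,\epsilon)$ with
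\[
\phi(0)=1,\qquad-1/M\le\phi\le1,\qquad\int_0^\epsilon\phi(t)\,dt=0.
\]
A narrow peak with shallow negative side lobes has these properties. For $x\in B'$, set
\[
\tilde F^d(y|u,x)=P^d_x(y)+\phi(u-p(x))\{Q^d_x(y)-P^d_x(y)\},
\]
and keep the true structure elsewhere. The bounds on $\phi$ make this a distribution function. Integration gives
\[
\tilde G^d_y(u,x)=(u+d-1)P^d_x(y)+\{Q^d_x(y)-P^d_x(y)\}\int_0^{u-p(x)}\phi(t)\,dt .
\]
This function is of class $\mathcal C$ and equals $\mu^d_y(x)$ at $u=p(x)$. The new structure therefore satisfies Assumption \ref{a:local}, is equivalent to the true one, and has $\tilde F^d(\cdot|p(0),0)=Q^d_0$. The construction can be made for both values of $d$ at once. \qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{t:wald}:}
CCS take $q=1$. They assume that $f_{V|X}$ and $F_{Y^d|VX}$ are $C^1$ with $f_{V|X}(h(0)|0)>0$, and they differentiate under the integral over $v$. With the domination that this step requires, $F_{V|X}(v|x)$, $P(Y^1\le y,V\le v|X=x)$ and $P(Y^0\le y,V>v|X=x)$ are $C^1$.\footnote{Some such condition is needed. Let $V$ be Cauchy and independent of $X$, and let $F_{Y^1|VX}(y|v,x)=F_a(y)+\psi(vx)\{F_b(y)-F_a(y)\}$. Here $F_a\ne F_b$ are distribution functions, and $\psi$ is a nonzero smooth bump on $[1,2]$ with values in $[0,1]$. All primitives are smooth. Yet $\int_{-\infty}^v\psi(wx)f_V(w)\,dw$ is zero for small $x\ge0$ and of exact order $|x|$ as $x\uparrow0$, which creates a spurious kink.} The map $(v,x)\mapsto(F_{V|X}(v|x),x)$ is then a local $C^1$ diffeomorphism, so Assumption \ref{a:local} holds with $\mathcal C=C^1$. Their kink makes $0$ a break of order one, and \eqref{eq:wald} with $a_n\downarrow0$ and $b_n\uparrow0$ is their Theorem 1.

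With the same $C^1$ structure, Theorem \ref{t:wald} also covers the cusp $h(x)=|x|^{1/2}$ and the everywhere differentiable rule $h(x)=x^2\sin(1/x)$. With a $C^2$ structure it covers $h(x)=|x|^{3/2}$, whose slope is continuous. Part (ii) shows that no other continuous rules can be added to those in part (i). $\triangle$

\section{Estimation: a Practical Guideline}\label{sec:est}

Formulas \eqref{eq:dd} and \eqref{eq:wald} depend on the shape of the design. The following procedure does not, and it recovers every derivative that Theorem \ref{t:main} identifies.

First, split a sample of size $2n$ in half. From one half, compute a nearest-neighbor regression estimate $\hat p$ of $p$.

Second, choose a compact set $\mathcal G\subset C^r(\R^{1+q})$, where the topology is that of locally uniform convergence of derivatives. For $r=1$, one may bound $G$, its gradient and the Lipschitz constant of its gradient. For $r=\infty$, one may bound the derivatives of each order. On the other half of the sample, solve
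\[
\hat G^d_y\in\arg\min_{G\in\mathcal G}\ \frac1n\sum_{i=1}^n\one\{X_i\in B\}\big[\one\{Y_i\le y\}(D_i+d-1)-G(\hat p(X_i),X_i)\big]^2 .
\]

Third, let $\hat u$ be the rank of interest or an estimate of it, such as a local average of $D$ when $u=p(0)$. Estimate $\partial_u^jF^d(y|u,0)$ by $\partial_u^{j+1}\hat G^d_y(\hat u,0)$. Substituting the case $j=0$ into the definition of $\tau$ gives $\hat\tau(\theta|u)$.

The multiplicity is not an input to the procedure. It tells the researcher which outputs are consistent, namely those with $j\le m(u)-2$. Appendix \ref{app:est} gives the formal statement. We do not derive rates of convergence or confidence bands.

\section{Summary}\label{sec:sum}

Earlier work shows that a jump or a kink suffices to identify certain quantile effects of a binary treatment. We have described the closure of the identified set for an arbitrary assignment rule, when the latent structure is $C^1$ or $C^\infty$. The answer depends on the local degree of the propensity score as a root of a polynomial with smooth coefficients. For marginal compliers, we have also given an exact condition and a Wald formula in all intermediate H\"older classes. An exact condition for the higher derivatives in those intermediate classes remains open.

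\appendix
\section*{Mathematical Appendix}

\section{Estimation: Formal Theory}\label{app:est}

\begin{assumption}\label{a:est}
(i) The observations are i.i.d. (ii) Every $G^d_y$ agrees on $[0,1]\times B$ with a member of $\mathcal G$. (iii) $\hat p$ takes values in $[0,1]$, and $n^{-1}\sum_{i=1}^n|\hat p(X_i)-p(X_i)|\to0$ in probability. (iv) $\hat u\to u\in(0,1)$ in probability.
\end{assumption}

Part (iii) places no restriction on the design. By Stone (1977), the $k_n$-nearest-neighbor estimator with random tie-breaking, $k_n\to\infty$ and $k_n/n\to0$ satisfies $\E|\hat p(X)-p(X)|\to0$ at an independent draw $X$, for every law of $(D,X)$.

\begin{theorem}[Consistency]
Let Assumptions \ref{a:smooth} and \ref{a:est} hold, and let $j$ be an integer with $0\le j\le m(u)-2$. Then
\[
\sup_y\big|\partial_u^{j+1}\hat G^d_y(\hat u,0)-\partial_u^jF^d(y|u,0)\big|\to0
\]
in outer probability. If $m(u)\ge2$ and both $F^d(\cdot|u,0)$ have a unique $\theta$-quantile, then $\hat\tau(\theta|u)$ is consistent.
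\end{theorem}

\begin{proof}
Let $S_n(G,y)$ be the sample criterion, and let $S(G,y)$ be its expectation with $p$ in place of $\hat p$. The members of $\mathcal G$ are uniformly bounded and uniformly Lipschitz on $[0,1]\times B$. Replacing $\hat p$ by $p$ therefore changes $S_n$ by $o_P(1)$, uniformly in $(G,y)$.

After this replacement, for fixed $G$, each summand has the form $\one\{Y_i\le y\}\xi_i+\xi_i'$ with bounded $\xi_i,\xi_i'$ that do not depend on $y$. The Glivenko--Cantelli theorem gives convergence uniformly in $y$. Since $\mathcal G$ is totally bounded in the supremum norm on $[0,1]\times B$, we get $\sup_{G,y}|S_n-S|=o_P(1)$.

Let $\|\Delta\|^2=\E[\one\{X\in B\}\Delta(p(X),X)^2]$. By \eqref{eq:key}, $S(G,y)-S(G^d_y,y)=\|G-G^d_y\|^2$. Hence
\[
\sup_y\|\hat G^d_y-G^d_y\|^2\le2\sup_{G,y}|S_n-S|=o_P(1).
\]

For every $\epsilon>0$ there is $\delta>0$ such that $\Delta\in\mathcal G-\mathcal G$ and $\|\Delta\|\le\delta$ imply $|\partial_u^{j+1}\Delta(u,0)|\le\epsilon$. If not, compactness would give a $C^r$ function $\Delta$ with $\|\Delta\|=0$ and $\partial_u^{j+1}\Delta(u,0)\ne0$. Such a $\Delta$ is zero on $\Gamma_d$ near $(u,0)$, and $j+1<m(u)$. This contradicts Step 1 in the proof of Theorem \ref{t:main}.

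The first claim thus holds with $u$ in place of $\hat u$. Equicontinuity of $\{\partial_u^{j+1}G:G\in\mathcal G\}$ extends it to $\hat u$. Finally, uniform convergence to a distribution function implies convergence of the left-inverse at any unique quantile, whether or not the estimate is monotone.
\end{proof}

\section{Auxiliary Lemmas and Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Preparation theorem; Malgrange, 1966, Chapter V; H\"ormander, 1990, Theorem 7.5.5]\label{l:malgrange}
Let $\Delta$ be a real $C^\infty$ function near $(u,0)\in\R\times\R^q$, with $\partial_u^j\Delta(u,0)=0$ for $j<k$ and $\partial_u^k\Delta(u,0)\ne0$. Then, near $(u,0)$, $\Delta$ is the product of a nowhere vanishing $C^\infty$ function and a monic polynomial of degree $k$ in the first variable whose coefficients are real $C^\infty$ functions of $x$.
\end{lemma}

\begin{lemma}[Spectral theorem; Whitney, 1948; Malgrange, 1966, Chapter II]\label{l:whitney}
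Let $1\le r\le\infty$, let $\mathcal J$ be an ideal of $C^r(\R)$, and let $\varphi\in C^r(\R)$. Suppose that for each $u$ there is $\psi\in\mathcal J$ with $\psi^{(j)}(u)=\varphi^{(j)}(u)$ for all integers $0\le j\le r$. Then $\varphi$ lies in the closure of $\mathcal J$ under locally uniform convergence of these derivatives.
\end{lemma}

\subsection{Proof of Corollary \ref{c:point}}\label{app:cor}

Let $e,e'$ be the uniform densities on two disjoint compact subintervals of $\mathscr Y$. Given $\Delta\in\mathcal I_d$, replace $f^d$ for $x$ in a small ball around $0$ by
\begin{equation}\label{eq:pert}
f^d(y|w,x)+\epsilon\,\partial_u\Delta(w,x)\{e(y)-e'(y)\}.
\end{equation}
By Assumption \ref{a:pos}, this is a density for small $\epsilon>0$. It changes each $G^d_y$ by a multiple of $\Delta$, so it yields an equivalent structure that satisfies Assumption \ref{a:smooth}. The other treatment arm is unchanged. Hence, whenever \eqref{eq:pert} changes a distribution of $Y^d$, it also changes the corresponding quantile treatment effect function.

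\textbf{Part (i).} Sufficiency follows from Theorem \ref{t:main} (i). If $m(u)\le j+1$, take $\Delta(w,x)=(w-u)^{j+1-m(u)}\Delta_u(w,x)$ with $\Delta_u$ from \eqref{eq:gen}. Then $\partial_u^{j+1}\Delta(u,0)=(j+1)!$, so \eqref{eq:pert} changes $\partial_u^jF^d(\cdot|u,0)$.

\textbf{Part (ii).} Put $N=\sum_{0<u<1}m(u)$. The bounds on $p$ give $m_d(1-d)=1$ and $m_d(d)=0$. For two equivalent structures, $(\tilde G^d_y-G^d_y)(\cdot,0)$ is a polynomial of degree at most $K+1$. By Theorem \ref{t:main} (i), it has at least $N+1$ zeros counted with multiplicity. It is therefore zero if $N\ge K+1$.

If $N\le K$, let $\varphi(w)=(w+d-1)\prod_{0<u<1}(w-u)^{m(u)}$, which has degree at most $K+1$. By the by-product of Step 2, $\varphi=\Delta(\cdot,0)$ on $[0,1]$ for some $\Delta\in\mathcal I_d$. The perturbation \eqref{eq:pert} then respects the polynomial restriction. Since $\varphi(1)\ne\varphi(0)$, it changes $F_{Y^d|X}(\cdot|0)=\int_0^1F^d(\cdot|w,0)\,dw$. \qed

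\subsection{Proof of Proposition \ref{p:ex}}\label{app:prop}

\textbf{Part (i).} Label the pieces so that $p_l(0)=u$ exactly for $l\le N_u$. Near $(u,0)$, the set $\Gamma$ lies in the union of the graphs of these pieces. The polynomial $\prod_{l\le N_u}(w-p_l(x))$ shows that $m(u)\le N_u$.

A direction $e$ as in the statement exists: take it outside the zero sets of the lowest nonzero homogeneous Taylor terms of the differences $p_l-p_i$. Let $\Delta$ and $\nu_l$ be smooth functions with $\nu_l(x)=\Delta(p_l(x),x)$ for $x\in O_l$ near $0$. All derivatives of $\nu_l-\Delta(p_l(\cdot),\cdot)$ vanish on $O_l$ near $0$, and hence at $0$. Each $p_l(te)-p_i(te)$, $i\ne l$, has a zero of at most finite order at $t=0$. Thus, for $1\le k\le N_u$, the sum
\[
\sum_{l\le k}\frac{\nu_l(te)}{\prod_{i\le k,\ i\ne l}\{p_l(te)-p_i(te)\}}
\]
differs by $o(1)$ from the divided difference of $\Delta(\cdot,te)$ at the nodes $p_1(te),\dots,p_k(te)$. By the mean value theorem for divided differences, it converges to $\partial_u^{k-1}\Delta(u,0)/(k-1)!$.

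Taking $\Delta=G^d_y$, $\nu_l=\mu_l$ and $k=j+2$ gives \eqref{eq:dd}. Next take for $\Delta$ any polynomial $\pi$ as in Definition \ref{d:m}. Since $(p_l(x),x)\in\Gamma$ for $x\in O_l$, we may take $\nu_l=0$. Then $\pi(\cdot,0)$ vanishes to order $N_u$ at $u$, so its degree is at least $N_u$.

\textbf{Part (ii).} Let $\pi$ be a monic polynomial as in Definition \ref{d:m}. Then $\pi(u,x)=0$ for small $x<0$, and $\pi(u+cx^\alpha,x)=0$ for small $x>0$.

If $\alpha$ is irrational, the exponents $i+j\alpha$ in the Taylor expansion of the second identity are distinct, and only finitely many lie below any bound. So every Taylor coefficient of $\pi$ at $(u,0)$ is zero. This is impossible for a monic polynomial, and hence $m(u)=\infty$.

If $\alpha=a/b$, replace the coefficients of $\pi$ by their Taylor series and put $x=z^b$. We obtain a monic polynomial of the same degree over the integral domain $\mathbb C[[z]]$, with roots $u$ and $u+cz^a$. Its coefficients are unchanged by $z\mapsto\omega z$ when $\omega^b=1$, so every $u+c\omega^az^a$ is also a root. Since $a$ and $b$ are coprime, this gives $b+1$ distinct roots, and the degree is at least $b+1$. The polynomial $(w-u)\{(w-u)^b-c^bx^a\}$ attains this bound. \qed

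\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Bierstone, E., P. Milman and W. Paw\l ucki (2003). Differentiable functions defined in closed sets. A problem of Whitney. \emph{Inventiones Mathematicae} 151.
\item Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy} 125.
\item Card, D., D. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83.
\item Carneiro, P. and S. Lee (2009). Estimating distributions of potential outcomes using local instrumental variables with an application to changes in college enrollment and wage inequality. \emph{Journal of Econometrics} 149.
\item Chen, H., H. D. Chiang and Y. Sasaki (2020). Quantile treatment effects in regression kink designs. \emph{Econometric Theory} 36. arXiv:1703.05109.
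\item Chiang, H. D. and Y. Sasaki (2019). Causal inference by quantile regression kink designs. \emph{Journal of Econometrics} 210.
\item Dong, Y. (2018). Jump or kink? Regression probability jump and kink design for treatment effect evaluation. Working paper. Earlier version: Jumpy or kinky? Regression discontinuity without the discontinuity, MPRA Paper 25461 (2010).
\item Escanciano, J. C., D. Jacho-Ch\'avez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7.
\item Frandsen, B., M. Fr\"olich and B. Melly (2012). Quantile treatment effects in the regression discontinuity design. \emph{Journal of Econometrics} 168.
\item Glaeser, G. (1958). \'Etude de quelques alg\`ebres tayloriennes. \emph{Journal d'Analyse Math\'ematique} 6.
\item Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.
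\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\item Malgrange, B. (1966). \emph{Ideals of Differentiable Functions}. Oxford University Press.
\item Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86.
\item Noack, C. and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica} 92. arXiv:1906.04631.
\item Paciorek, C. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science} 25.
\item Pan, Z., Z. Wang, J. Zhang and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.
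\item Schindl, K. and L. Wasserman (2026). Distributional discontinuity design. arXiv:2602.19290.
\item Stone, C. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5.
\item Wang, Z. and Z. Zhang (2025). A unified framework for identification and inference of local treatment effects in sharp regression kink designs. arXiv:2506.11663.
\item Whitney, H. (1948). On ideals of differentiable functions. \emph{American Journal of Mathematics} 70.
\end{list}

\end{document}
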